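# Small Domains for State Machines with Equality Tests and Unbounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state machine that keeps data in finitely many variables, and only tests data for equality, can be inferred from its behavior on a small data domain. We determine when a fixed finite domain still suffices if the machine may have unbounded storage, unbounded control, and random choices. The answer depends on which input positions the machine compares. If some permutation cannot be routed along these comparisons, then a finite domain, depending only on that permutation, determines the behavior on all data. For randomized machines and classes of comparison graphs closed under deletion and contraction, this condition is also necessary. For any kind of storage used together with registers, a finite domain suffices for each number of registers exactly when the comparisons, together with the input order, have bounded tree-width. The core of the proof is an algebraic strengthening of the Stanley–Wilf bound of Marcus and Tardos: the equality constraints given by the set partitions that avoid a fixed permutation are linearly independent over a domain of constant size.

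## 1 Introduction

Testing and automata learning work with finite alphabets, whereas the messages of a software component carry identifiers from a practically infinite domain. The usual remedy is to exercise the component with a handful of identifiers and to generalize. Berg, Jonsson, and Raffelt [1] justified this for Mealy machines with $m$ variables, messages with at most $n$ parameters, and equality tests. They learn the machine on more than $m+\max(m,n)$ data values, fold the result into symbolic form, and prove that agreement on such a domain implies agreement on every domain.

Their argument needs a domain larger than the memory of the machine. Many components have no bound on their memory, since they keep identifiers in stacks and buffers. They may also count, or make random choices. Sometimes a finite domain is then useless: a machine that reacts to the $(N+1)$st distinct identifier is silent on $N$ values. This leaves a basic question about the method. Which machines are determined by their behavior on a small domain?

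In this paper, we answer the question in terms of the *comparison graph* of an execution, which joins two input positions if their values are tested against each other. The graph *routes* a permutation of $k$ elements if $k$ disjoint paths connect $k$ positions to $k$ later positions according to that permutation. We prove the following.

- For every permutation $\pi$, there is a finite domain that determines all deterministic and randomized machines whose comparison graphs do not route $\pi$ (Theorem 2). Its size is independent of the input length, the number of stored values, and the control of the machine.
- For randomized machines, and classes of graphs closed under deletion and contraction, this condition is necessary (Theorem 3).
- When an arbitrary class of comparison graphs is combined with registers, the exact condition is bounded tree-width, for deterministic and randomized machines alike (Theorem 4).

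The customary proof of such results renames the values in a counterexample while preserving the executions of both machines. That is impossible here. Consider an input $w\,w^R\,w\,w^R\cdots$. One stack machine can match the first segment with the second, the third with the fourth, and so on, while another matches the second with the third, and so on. If one of them also compares one pair of positions in each segment, the two executions together can force all values in $w$ to differ.

We use linear algebra instead. The behavior of a machine is a linear combination of equality constraints, indexed by partitions of the input positions. Our central result, Theorem 1, says that the constraints of the partitions that avoid $\pi$ are linearly independent over a domain of constant size.

**Organization.** Section 2 collects facts about partitions and patterns, and Section 3 defines the machines. Section 4 states the independence theorem and gives the inference procedure. Section 5 proves the independence theorem. Section 6 proves the procedure correct, establishes the two characterizations, and discusses the size of the domain. Section 7 concludes.

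**Related Work.** Reductions to finite data domains go back to the study of data independence [2–4] and of register automata [5]. For pushdown automata with $r$ registers, Murawski, Ramsay, and Tzevelekos [6] show that $3r$ values suffice for reachability, which concerns one execution of one machine. Bojańczyk, Klin, and Moerman [7] reduce equivalence of weighted register automata to a finite domain whose size depends on both the registers and the locations. Learning algorithms such as [8–10] treat machines with finitely many registers. We know of no earlier characterization of the kinds of storage for which a finite domain suffices.

Linear independence in constant dimension is known for special families, notably noncrossing partitions [11, 12] and permutations without long decreasing subsequences [13, 14]. Theorem 1 gives it for every forbidden pattern. It implies the exponential bound on pattern-avoiding permutations of Marcus and Tardos [15], whose extremal theorem we use in the proof. Our merging of intervals is inspired by the decompositions of Guillemot and Marx [16] and by twin-width [17]. In Lemma 4, the idea of making vertex colors determine edge labels comes from Alon and Marshall [18], and the auxiliary graph is a transitive fraternal augmentation in the sense of Nešetřil and Ossona de Mendez [19].

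## 2 Partitions and Patterns

We write $[n]$ for $\{1,\dots,n\}$ and call its elements *positions*. A partition $P$ of $[n]$ has $|P|$ *blocks*. For a tuple $\bar d=(d_1,\dots,d_n)$ of data values, let $T_P(\bar d)$ be $1$ if $\bar d$ is constant on every block of $P$, and $0$ otherwise. Different blocks may carry the same value.

Let $\pi$ be a permutation of $[k]$. We say that $P$ *contains* $\pi$ if there are positions
$$i_1<\dots<i_k<j_1<\dots<j_k$$
and distinct blocks $x_1,\dots,x_k$ with $i_s,j_{\pi(s)}\in x_s$ for all $s$. Otherwise $P$ *avoids* $\pi$.

A 0–1 matrix contains a permutation $\sigma$ of $[l]$ if there are rows $r_1<\dots<r_l$ and columns $q_1<\dots<q_l$ with a one at each $(r_s,q_{\sigma(s)})$. The Marcus–Tardos theorem [15] gives a positive integer $c$, depending only on $\sigma$, such that every $p\times q$ matrix with more than $c\cdot\max(p,q)$ ones contains $\sigma$. By Fox [20], one may take $c=2^{O(l)}$.

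Given $\pi$, define $\pi'$ on $[k+1]$ by $\pi'(s)=\pi(s)+1$ for $s\le k$ and $\pi'(k+1)=1$. Let $c$ be the constant for $\pi'$, and put
$$K=2c,\qquad C=(cK^2+1)^K .$$

**Lemma 1.** *Let $P$ avoid $\pi$, and let $[n]$ be divided into $W$ intervals.*

*(a) For any $m$ blocks of $P$, there are at most $c\cdot\max(m,W)$ pairs consisting of one of these blocks and an interval that it meets.*

*(b) Suppose that in each of some blocks $x$ we have chosen positions $x[1],\dots,x[K]\in x$. Assign to $x$ the $K$-tuple of intervals containing them. Then at most $CW$ different tuples occur.*

*Proof.* (a) Form the incidence matrix whose rows are the blocks, ordered by their least elements, and whose columns are the intervals. Suppose it contains $\pi'$, on blocks $x_1,\dots,x_{k+1}$ and intervals $V_1<\dots<V_{k+1}$. Since $x_{k+1}$ meets $V_1$, the least elements of $x_1,\dots,x_k$ all precede $V_2$. Also $x_s$ meets $V_{\pi(s)+1}$ for $s\le k$. Thus $P$ contains $\pi$, a contradiction. The bound follows from the Marcus–Tardos theorem.

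(b) Join two different intervals by an edge if some block has chosen positions in both, and assign one such block to the edge. Suppose a set $S$ of intervals spans $E$ edges. A block is assigned to at most $K^2/2$ edges, so we can select at least $2E/K^2$ of the edges with pairwise different blocks. Form the $S\times S$ matrix with a one at $(V,V')$ for each selected edge with $V<V'$.

In an occurrence of $\pi'$ in this matrix, the last row precedes the first column. The other $k$ ones would therefore show that $P$ contains $\pi$. Hence $2E\le cK^2|S|$. As this holds for all $S$, the intervals can be listed so that each has at most $cK^2$ neighbors later in the list. Every entry of a tuple is either the entry that comes first in the list or one of its later neighbors. This leaves at most $W(cK^2+1)^K$ tuples. $\square$

## 3 Machines with Equality Tests

Let $\mathcal D$ be an infinite domain. As in [1], an input or output symbol is an action with a fixed number of parameters from $\mathcal D$. The *shape* of a string is its sequence of actions. An input string is given by a shape and a tuple $\bar d\in\mathcal D^n$ that lists all its parameters from left to right.

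A *guard* is a conjunction of conditions $d_i=d_j$ and $d_i\ne d_j$ with $i\neq j$. Its *comparison graph* has vertex set $[n]$ and an edge $\{i,j\}$ for each condition of either kind. A *branch* consists of a guard and a symbolic output, which is an output string whose parameters are names of input positions.

**Definition 1 (Machine).** A *deterministic machine* assigns to each input shape a finite set of branches such that every $\bar d$ satisfies the guard of exactly one. Its output is the symbolic output of that branch, evaluated at $\bar d$. A *randomized machine* assigns to each shape a finitely supported probability distribution over such sets. $\square$

The definition does not restrict how the branches are produced. It covers every terminating deterministic program that handles input data only by copying and equality tests. A branch records the tests of one execution, with each value traced back to the input position from which it was copied.

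An *observation* is an event of the form "the output has shape $\bar\beta$", or "the output has shape $\bar\beta$ and its $j$th parameter is $d$". Two machines are *equivalent on* $\mathcal E\subseteq\mathcal D$ if, on every input over $\mathcal E$, they give the same probability to every observation with $d\in\mathcal E$. For deterministic machines this means equal outputs. For randomized machines without output parameters it means equal output distributions. A number $N$ is a *cutoff* for a family of machines if any two members that are equivalent on a domain of size $N$ are equivalent on $\mathcal D$.

**Definition 2 (Routing).** A graph on $[n]$ *routes* a permutation $\pi$ of $[k]$ if there are positions $i_1<\dots<i_k<j_1<\dots<j_k$ and $k$ vertex-disjoint paths, the $s$th of which joins $i_s$ to $j_{\pi(s)}$. $\square$

By a *class* $\mathcal G$ we mean a set of graphs on vertex sets $[n]$ that contains the edgeless graphs and is closed under deleting edges. A machine is *over* $\mathcal G$ if all its comparison graphs belong to $\mathcal G$. We write $\widehat G$ for $G$ with all edges $\{i,i+1\}$ added. A graph is an *$m$-register graph* if, for every $i$, at most $m$ positions $j<i$ have a neighbor that is at least $i$. The class $\mathcal G[m]$ consists of the unions of a graph in $\mathcal G$ with an $m$-register graph on the same vertices.

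**Examples.**

1. The Symbolic Mealy machines of [1] have $m$-register comparison graphs, where $m$ is the number of location variables plus the largest input arity.

2. Suppose each step of a machine handles at most $m$ values, including those in its registers. Join consecutive steps, and join each step that writes to the storage with the steps that read what it wrote. This graph has bounded tree-width for one stack, and for several stacks with boundedly many context switches or phases [21]. In a tree decomposition, replace each step by the input positions that it handles and the last position read before it. The result shows that the graphs $\widehat G$ have bounded tree-width.

3. Suppose some input values pass through a fixed acyclic network of stacks and queues [22]. Each emerging value is compared with the current input, which is not otherwise used. Each item makes boundedly many moves, so the network can rearrange $k$ items in only $2^{O(k)}$ ways. Hence some permutation is never routed. Here the graphs $\widehat G$ have unbounded tree-width already for one queue, since a long constant delay produces a large hexagonal grid.

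## 4 Inference from a Small Domain

The procedure in this section relies on the following theorem, which is proved in Section 5.

**Theorem 1.** *For every permutation $\pi$ there is a computable number $N(\pi)$ with the following property. If $|\mathcal E|\ge N(\pi)$, then for every $n$ the functions $T_P:\mathcal E^n\to\{0,1\}$, where $P$ ranges over the partitions of $[n]$ that avoid $\pi$, are linearly independent over $\mathbb R$.*

Let $\pi^+$ be the extension of $\pi$ to $[k+1]$ that fixes $k+1$. Fix an input shape with $n$ parameters and an observation, and regard the value $d$ in the observation as one more variable $d_{n+1}$. The probability of the observation is then a function $F:\mathcal D^{n+1}\to\mathbb R$. For an observation that mentions no value, $F$ ignores $d_{n+1}$.

**Lemma 2.** *If no comparison graph of the machine routes $\pi$, then $F$ is a linear combination of functions $T_P$, where $P$ is a partition of $[n+1]$ that avoids $\pi^+$.*

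*Proof.* The function $F$ is a linear combination of indicators of guards, each possibly extended by one condition $d_{n+1}=d_i$. Write the indicator of each inequality as one minus that of the equality, and multiply out. Each resulting term is a multiple of some $T_P$, where $P$ consists of the connected components of a subgraph of the extended comparison graph.

Suppose $P$ contains $\pi^+$. Then the first $k$ blocks of the occurrence contain disjoint paths from $i_s$ to $j_{\pi(s)}$. These paths avoid $n+1$, which is not one of their ends and has degree at most one. So the original graph routes $\pi$, a contradiction. $\square$

Now let a Learner know $\pi$ and nothing else about the machine. She fixes a domain $\mathcal E$ of size $N(\pi^+)$. A membership query returns the output on a given input, or, for a randomized machine, the probabilities of the observations. She infers the behavior on a given shape in two phases.

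- In the first phase, she queries all inputs of that shape over $\mathcal E$. This gives each function $F$ on $\mathcal E^{n+1}$.
- In the second phase, she solves the linear equations
$$\sum_{P\text{ avoids }\pi^+}\gamma_P\,T_P(\bar d)=F(\bar d)\qquad(\bar d\in\mathcal E^{n+1})\tag{1}$$
for the unknowns $\gamma_P$. She returns the left-hand side as a formula for $F$ on all of $\mathcal D^{n+1}$.

## 5 Isolating a Partition

In this section we prove Theorem 1. Let $\mathcal F$ be a nonempty family of partitions of $[n]$ that avoid $\pi$. We will find a domain $\mathcal E$, whose size depends only on $\pi$, and sets $\mathcal E_1,\dots,\mathcal E_n\subseteq\mathcal E$ such that
$$\sum_{\bar d\in\mathcal E_1\times\dots\times\mathcal E_n}T_Q(\bar d)\tag{2}$$
is odd for exactly one $Q\in\mathcal F$. The construction has four steps.

- In the first step, we show that every member of $\mathcal F$ can be taken apart by certain moves, and we choose a member $P$ and a sequence of moves that are extremal.
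- In the second step, we record information about these moves in a coloring of the blocks of $P$ with boundedly many colors.
- In the third step, we derive the sets $\mathcal E_i$ from the coloring.
- In the fourth step, we show that any $Q\in\mathcal F$ with an odd sum (2) can imitate the moves of $P$, and that this forces $Q=P$.

We use the constants $c,K,C$ of Section 2, together with
$$w=3c,\qquad \beta_r=8C\,2^r(r+1)^2,\qquad \rho_r=8C\,2^r(r+1)^3\qquad(r\ge0).$$
Note that $2\rho_r+\beta_r\le\rho_{r+1}$.

### Step One

We define a process on a partition. Its state consists of a division of $[n]$ into intervals called *windows*, a set of *alive* blocks, and a set of *present* tokens. At time $0$, all windows are singletons, all blocks are alive, and there are no tokens. Each move takes one unit of time.

A *fragment* is a nonempty intersection of an alive block with a window. We write $f(x)$ for the number of fragments of the block $x$. The *span* of a set of positions is the number of windows from the one containing its least element to the one containing its greatest, inclusive.

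A *token of rank $0$* is a block $x$ with *marks* $x[1],\dots,x[K]\in x$, not necessarily different. The marks are *faithful* at a given time if they occupy exactly $\min(K,f(x))$ windows. A *token of rank $r+1$* is an ordered pair of disjoint tokens of rank $r$, its *children*. A token $e$ of rank $r$ thus has a sequence of $2^r$ blocks. For $a\in[K]$, its *side* $e[a]$ is the sequence of the $a$th marks of these blocks.

A present token is *free* if it is not a child of a present token. Two different present tokens $e,e'$ of rank $r$ are *twins* if, for every $a$, the sides $e[a]$ and $e'[a]$ together have span at most $\rho_{r+1}$. Twins need not be free.

There are four kinds of moves.

- **Merge.** Unite two adjacent windows, each of which meets at most $w$ alive blocks.
- **Mark.** Take an alive unmarked block $x$ with $f(x)<K$. Choose marks that are faithful now and at all earlier times, and add $x$ as a token of rank $0$.
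- **Pair.** Take two free twins $e,e'$ and add the token $(e,e')$. The children remain present.
- **Delete.** Take a free token of rank $r$, provided that there are at most $\rho_{r+1}$ windows. Remove it and its descendants. Its blocks cease to be alive.

The following facts are immediate. Spans never increase. Every window meets at most $2w$ alive blocks. Every side of a present token of rank $r$ has span at most $\rho_r$. Once a block is marked, each of its fragments contains a mark, so its marks are faithful at all times at which it is alive. Finally, there can be at most $n$ moves of each kind.

A *dismantling* is a sequence of moves after which no block is alive.

**Lemma 3.** *For a partition that avoids $\pi$, every sequence of moves can be extended to a dismantling.*

*Proof.* Suppose that $m\ge1$ blocks are alive, that there are $W$ windows, and that no move is possible.

Every alive block $x$ with $f(x)<K$ has admissible marks. If $|x|\le K$, mark all its positions. Otherwise $f(x)$ started above $K$ and decreased by at most one per move, so it was once equal to $K$. Take one position from each of the fragments at that time. Since no Mark is possible, all alive blocks with $f(x)<K$ are already marked.

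If $W=1$, there is therefore a free token, and it can be deleted. So $W\ge2$. Since no Merge is possible, at least $\lfloor W/2\rfloor\ge W/3$ windows meet more than $w=3c$ alive blocks. Thus there are more than $cW$ fragments. By Lemma 1(a), we have $m>W$, and there are at most $cm$ fragments. At most $m/2$ alive blocks can then have $f(x)\ge K=2c$. Hence more than $W/2$ alive blocks are marked, and each of them belongs to a free token.

Let $r$ be the rank of a free token. Since no Delete is possible, $W>\rho_{r+1}\ge\beta_r$. Group the windows into at most $2W/\beta_r$ intervals of at most $\beta_r$ consecutive windows. Suppose the first blocks of two free tokens of rank $r$ have their $a$th marks in the same group for every $a$. Then the two tokens are twins, because $\beta_r+2\rho_r\le\rho_{r+1}$. Since no Pair is possible, Lemma 1(b) shows that there are at most $2CW/\beta_r$ free tokens of rank $r$. The number of marked alive blocks is therefore at most
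$$\sum_{r\ge0}2^r\,\frac{2CW}{\beta_r}=\frac W4\sum_{r\ge0}\frac1{(r+1)^2}<\frac W2 ,$$
a contradiction. $\square$

The *score* of a state is the triple
$$\Big(\text{number of fragments},\ \ \sum_{x\text{ alive}}\min(K,f(x)),\ \ -\,\text{number of ordered pairs of twins}\Big).$$
Scores, and sequences of scores, are compared lexicographically.

Consider the members of $\mathcal F$ with the fewest blocks, and all their dismantlings. **Choose such a member $P$ and a dismantling $\Delta$ of $P$ whose sequence of scores is greatest.** They are fixed for the rest of the section.

### Step Two

A *$\Delta$-token* is a token that is present at some time in $\Delta$. Every block of $P$ is a $\Delta$-token of rank $0$, and so has marks. Different $\Delta$-tokens of equal rank are disjoint, and each has at most one parent. All blocks of a $\Delta$-token are deleted in the same move. We call the token *alive* until that move, even at times before it is created.

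Two different $\Delta$-tokens $e,e'$ of rank $r$ are *neighbors through $a$* if, at some time when both are alive, $e[a]$ and $e'[a]$ together have span at most $\rho_{r+1}$. They are *neighbors* if this holds for some $a$.

With an ordered pair $(e,e')$ of neighbors we associate $K+2$ times:

- for each $a\in[K]$, the first time at which $e[a]$ and $e'[a]$ together have span at most $\rho_{r+1}$, or $\infty$ if there is none;
- the first time at which $e$ is present;
- the first time at which $e'$ is present.

Fix one of these $K+2$ events whose time is largest, and call it the *last event* of the pair. Then:

$(*)$ If $e$ and $e'$ are alive at time $t$, and their last event has occurred by time $t$, then they are present and are twins at time $t$.

The *label* of $(e,e')$ says which of the $K+2$ events is last, and whether $(e,e')$ is a $\Delta$-token. It contains no times, so there are only $2(K+2)$ labels.

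By induction on the rank, we define a *key* $\kappa\in[K]$ for tokens and for ordered pairs of neighbors.

- When a block $x$ is marked, its marks occupy fewer than $K$ windows. Let $\kappa(x)$ be an index $a$ such that $x[a]$ then shares its window with $x[a']$ for some $a'\ne a$.
- The key $\kappa(e,e')$ of a pair of neighbors is $a$ if the last event concerns side $a$. It is $\kappa(e)$ if the last event is the creation of $e$, and $\kappa(e')$ if it is the creation of $e'$.
- The children of a $\Delta$-token $(e,e')$ are neighbors, and the key of this token is $\kappa(e,e')$.

Given a coloring of the blocks, the *color of a token* is the sequence of the colors of its blocks.

**Lemma 4.** *The blocks of $P$ can be colored with $N_0$ colors, where $N_0$ depends only on $\pi$, so that the following hold.*

*(a) Different blocks that meet a common window while both are alive have different colors.*

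*(b) Neighbors have different colors.*

*(c) The label of an ordered pair of neighbors is determined by their two colors.*

*(d) The key of a $\Delta$-token, or of an ordered pair of neighbors, is determined by the colors.*

*Proof.* A color has three components.

For the first component, consider the last time at which a block $x$ is alive. It then meets fewer than $K$ windows. Hence fewer than $2wK$ blocks that are deleted no earlier than $x$ conflict with it in the sense of (a). Greedy coloring in reverse order of deletion gives (a) with $2wK$ colors.

The second component is the key of the block. With it, (d) follows from (c) by induction on the rank.

The third component will give (b) and (c). We first assign to each token of rank $r$ a record whose length is polynomial in $r$. We then spread the record over the $2^r$ blocks of the token.

*Orienting the neighbors.* Fix $r$, write $\rho=\rho_{r+1}$, and consider only $\Delta$-tokens of rank $r$. Put $h=8w\rho/2^r$ and $\delta=Kh$. Both are $O((r+2)^3)$, where implicit constants in this proof depend only on $\pi$. Since a window meets at most $2w$ alive blocks, we have:

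$(**)$ At any time and for any $a$, at most $h$ alive tokens have their whole $a$th side inside a given stretch of at most $4\rho$ consecutive windows.

Let $\tau(e)$ be the last time at which $e$ is alive. Order the tokens by $\tau$, breaking ties arbitrarily. Write $e\to v$ if $e$ and $v$ are neighbors and $v$ is later in this order. Let $J(v,a)$ be the set of positions that, together with the first entry of $v[a]$, have span at most $\rho$ at time $\tau(v)$. It is an interval, made up of fewer than $2\rho$ windows of that time.

If $e\to v$ through $a$, then $e[a]$ and $v[a]$ together have span at most $\rho$ from time $\tau(e)$ on. Hence $v[a]$ lies in $J(e,a)$, and $e[a]$ lies in $J(v,a)$. By the first inclusion and $(**)$, every token has out-degree at most $\delta$.

*An auxiliary graph.* Join two different tokens $v,v'$ by an edge in each of the following cases:

1. $v\to v'$;
2. $v\to e\to v'$ for some $e$;
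3. $e\to v$ and $e\to v'$ for some $e$.

We bound the number of edges inside a nonempty set $S$ of tokens. There are at most $(\delta+\delta^2)|S|$ of the first two kinds.

For the third kind, call a block *exceptional* if, for some $v\in S$ and some $a$, it meets $J(v,a)$ and is alive at time $\tau(v)$. There are at most $4w\rho K|S|$ exceptional blocks. So at most $\delta|S|$ tokens $e$ consist entirely of exceptional blocks, and they account for at most $\delta^3|S|$ edges.

In every other token $e$, choose a block $x_e$ that is not exceptional. Cut $[n]$ at both ends of all intervals $J(v,a)$ with $v\in S$. This gives at most $3K|S|$ pieces. By Lemma 1(b), the marks of the blocks $x_e$ yield at most $3CK|S|$ different tuples of pieces.

We claim that $a$ and the piece $Z$ containing $x_e[a]$ determine a set of at most $h$ tokens which includes every $v\in S$ with $e\to v$ through $a$. Each such $v$ satisfies $Z\subseteq J(v,a)$. Let $v_0$ be the earliest member of $S$ with $Z\subseteq J(v_0,a)$; it depends only on $Z$ and $a$. Then $v$ is alive at time $\tau(v_0)$. Since $x_e$ meets $J(v_0,a)$ and is not exceptional, we have $\tau(e)<\tau(v_0)$. So at time $\tau(v_0)$, the position $x_e[a]$ and the side $v[a]$ together have span at most $\rho$. Thus $v[a]$ lies in $J(v_0,a)$ extended by $\rho$ windows in each direction. The claim follows from $(**)$.

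By the claim, all tokens $e$ with a given tuple of pieces together account for at most $\delta^2$ edges inside $S$. In total, $S$ spans at most $(\delta+\delta^2+\delta^3+3CK\delta^2)|S|$ edges. As this holds for every $S$, the auxiliary graph has a proper coloring $\varphi$ with $O((r+2)^9)$ values.

*Records.* The record of $e$ consists of $\varphi(e)$ and a table indexed by the values of $\varphi$. For each $v$ with $e\to v$, the entry at $\varphi(v)$ holds the labels of $(e,v)$ and $(v,e)$. All other entries are blank. Edges of the third kind ensure that no entry is used twice.

Suppose $e\to v$. The two records differ, by an edge of the first kind. The table of $e$ has an entry at $\varphi(v)$, whereas that of $v$ is blank at $\varphi(e)$, by the edges of the second kind. So the records of two neighbors determine the direction of the arrow, and hence the labels. A record fits in $b_r=O((r+2)^9)$ bits.

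*Storing the records.* Give each block $b=\lceil\sum_{r\ge0}b_r2^{-r}\rceil$ slots of one bit. A token of rank $r$ has $2^rb$ slots, and $\sum_{j\le r}2^{r-j}b_j\le2^rb$. By induction on $r$, we can therefore reserve $b_r$ of its slots that are not reserved by its proper descendants, at the same places for all tokens of rank $r$. Write each record in the reserved slots, and fill the remaining slots with zeros.

The $b$ bits of a block are the third component of its color. The color of a token now determines its record, which gives (b) and (c). We can take $N_0=2wK^2\,2^b$. $\square$

### Step Three

Give each position the color of its block in $P$, and let
$$\mathcal E=[N_0]\times\{0,1\}^K .$$
For a position $i$ in the block $x$ of $P$, let $\mathcal E_i$ consist of the pairs $(\chi,z)$ such that $\chi$ is the color of $i$, and $z_a=0$ for every $a$ with $i=x[a]$.

For any partition $Q$, the sum (2) equals
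$$\prod_{y\in Q}\Big|\bigcap_{i\in y}\mathcal E_i\Big| .$$
The factor of $y$ is $0$ if $y$ contains positions of different colors. Otherwise it is $2^{K-j}$, where $j$ is the number of indices $a$ for which $y$ contains the $a$th mark of some block of $P$. Thus (2) is odd exactly when every block of $Q$ is monochromatic and contains an $a$th mark for every $a$. In particular, it is odd for $P$.

Suppose it is odd for $Q\in\mathcal F$. For each $a$ there are exactly $|P|$ positions that are $a$th marks, and $|Q|\ge|P|$. Hence $|Q|=|P|$, and every block $y$ of $Q$ contains exactly one $a$th mark. We denote it by $y[a]$, and call $y[1],\dots,y[K]$ the *inherited marks* of $y$. They may come from different blocks of $P$. We give $y$ the common color of its positions.

### Step Four

**Lemma 5.** *If $Q\in\mathcal F$ and the sum (2) is odd, then $Q=P$.*

*Proof.* We construct a sequence of moves for $Q$, with one move for each move of $\Delta$, using only inherited marks. We maintain three invariants at every time $t$.

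**(I1)** The two processes have the same windows, and their alive blocks cover the same positions.

**(I2)** For every present token $u$ of $Q$ and every $a$, the side $u[a]$ is the $a$th side of a $\Delta$-token, denoted by $u^a$. The map $u\mapsto u^{\kappa(u)}$ is a bijection from the present tokens of $Q$ to the present tokens of $P$.

**(I3)** The two processes have the same fragments and the same score. The inherited marks of every alive block of $Q$ are faithful.

In (I2), the token $u^a$ is unique and has the rank and color of $u$. By (I1) it is alive at time $t$, although it may not have been created yet. By Lemma 4(d), all the tokens $u^a$ have the same key, and this is what $\kappa(u)$ denotes.

At time $0$, (I1) and (I2) hold trivially. We first derive (I3) at time $t$ from (I1) and (I2) at time $t$ and (I3) at earlier times. We then carry (I1) and (I2) over to time $t+1$.

*Comparing the scores.* By Lemma 3, the moves made for $Q$ extend to a dismantling. We have $|Q|=|P|$, and the scores agree before time $t$. By the choice of $\Delta$, the score of $Q$ at time $t$ is therefore lexicographically at most that of $P$. We go through the three components in order.

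Within a window, the alive blocks of $P$ have different colors, and the blocks of $Q$ are monochromatic. So the fragments of $Q$ refine those of $P$. There cannot be more of them, hence they are the same.

For an alive block $y$ of $Q$, the number $\min(K,f(y))$ is at least the number of its fragments that contain a mark. For an alive block of $P$ the two numbers are equal, by faithfulness. The fragments and the marked positions are the same in both processes. So the second component for $Q$ is at least that for $P$, and therefore equal to it. Equality must then hold for each $y$, which says that its inherited marks are faithful.

For the third component, let $(u,u')$ be an ordered pair of twins of $Q$. For every $a$, the tokens $u^a$ and $u'^a$ are different, are alive, and are neighbors through $a$. These $K$ pairs have the same colors. By Lemma 4, they have the same label and the same key, say $a$. Put
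$$\Phi(u,u')=(u^a,u'^a).$$
The last event of this pair has occurred by time $t$, as we see in each case.

- If it concerns a side, then this is side $a$. The event has occurred because $u$ and $u'$ are twins.
- If it is the creation of $u^a$, then $a=\kappa(u)$. So $u^a$ is present by (I2).
- If it is the creation of $u'^a$, then $a=\kappa(u')$, and the same argument applies.

By $(*)$, $\Phi(u,u')$ is a pair of twins of $P$ at time $t$. Moreover, $\Phi$ is injective: the image determines its key $a$, and the sides $u[a]$ and $u'[a]$ determine $u$ and $u'$. Thus $Q$ has at most as many ordered pairs of twins as $P$. It cannot have fewer, since its score would then be greater. This proves (I3), and shows that $\Phi$ is a bijection.

*Imitating the next move.* We distinguish the four kinds of moves in $\Delta$.

**Merge.** The same merge is allowed for $Q$, since the fragments are the same.

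**Mark.** Suppose $\Delta$ marks $x$. Let $a=\kappa(x)$, and let $a'\ne a$ be such that $x[a]$ and $x[a']$ share a window. Let $y$ be the block of $Q$ containing $x[a]$. It is alive and contains the whole fragment of $x[a]$, so $y[a]=x[a]$ and $y[a']=x[a']$. The marks of $y$ thus occupy fewer than $K$ windows. They are faithful now and at all earlier times, and so $f(y)<K$.

Every inherited mark $y[a'']$ is the side $a''$ of a $\Delta$-token of rank $0$. We have $y^a=x$ and $\kappa(y)=a$. Since $x$ is not yet present, (I2) shows that $y$ is unmarked. We mark $y$, which extends the bijection by $y\mapsto x$.

**Pair.** Suppose $\Delta$ creates $e^*=(e,e')$, with key $a$. Since $\Phi$ is onto, there are twins $u,u'$ of $Q$ with $u^a=e$ and $u'^a=e'$. For every $a'$, the pair $(u^{a'},u'^{a'})$ has the same label as $(e,e')$, and is therefore a $\Delta$-token.

Suppose $u$ or $u'$ were a child of a present token $v$. Then $v^a$ would be the parent of $e$ or $e'$, that is, $v^a=e^*$. This gives $\kappa(v)=a$, so $e^*$ would already be present by (I2), which is false. Hence $u$ and $u'$ are free. We create $(u,u')$, which extends the bijection by $(u,u')\mapsto e^*$.

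**Delete.** Suppose $\Delta$ deletes $e$, of rank $r$, and let $u$ correspond to $e$ under (I2). There are at most $\rho_{r+1}$ windows, so any two alive $\Delta$-tokens of rank $r$ are neighbors. By Lemma 4(b), they have different colors. Each $u^a$ is alive and has the color of $e$. Hence $u^a=e$ for all $a$.

Corresponding blocks of $u$ and $e$ therefore have the same marks. Each of these blocks is the union of the fragments that contain its marks, so corresponding blocks are equal. The token $u$ is free, because a parent $v$ would give a parent $v^a$ of $e$, whereas $e$ never has one in $\Delta$. We delete $u$. The same blocks and tokens disappear from both processes, and these tokens corresponded to each other under (I2). So (I1) and (I2) are preserved.

This completes the induction. Every block of $P$ is eventually deleted, and we have just seen that it is then also a block of $Q$. Hence $Q=P$. $\square$

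*Proof of Theorem 1.* Put $N(\pi)=N_0\,2^K$. It suffices to treat the domain $\mathcal E$ of Step Three, since a linear relation on a larger domain restricts to it. Suppose there is a nontrivial relation $\sum_Q\gamma_QT_Q=0$ on $\mathcal E^n$ among partitions that avoid $\pi$. The functions have integer values, so we may take the $\gamma_Q$ to be integers without a common factor. Let $\mathcal F$ be the nonempty family of those $Q$ for which $\gamma_Q$ is odd, and construct the sets $\mathcal E_i$ for $\mathcal F$. Sum the relation over $\mathcal E_1\times\dots\times\mathcal E_n$. By Step Three and Lemma 5, exactly one term is odd, so the sum is not zero. $\square$

## 6 Correctness and Complexity

We first show that the procedure of Section 4 is correct.

**Theorem 2.** *Let $\pi$ be a permutation, let $|\mathcal E|=N(\pi^+)$, and consider the deterministic and randomized machines none of whose comparison graphs routes $\pi$. For each of them, the procedure of Section 4 returns the correct probability of every observation on all inputs over $\mathcal D$ of the given shape. If two of them differ on some input, then they differ on an input of the same shape over $\mathcal E$. In particular, $N(\pi^+)$ is a cutoff.*

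*Proof.* By Lemma 2, the system (1) has a solution that represents $F$ on all of $\mathcal D^{n+1}$. By Theorem 1, it has no other solution. Two machines that agree on all inputs of a given shape over $\mathcal E$ give the same systems, and hence have the same functions $F$ for that shape. $\square$

The next two theorems show that this is the exact reach of the method. For their negative parts, we assume an input action of arity one and two output actions *yes* and *no* without parameters.

Call a class *closed* if it is closed under deleting vertices and contracting edges. A contraction keeps the position of either endpoint, and the remaining vertices are renumbered in order. For example, the graphs that do not route a given permutation form a closed class.

**Theorem 3.** *Let $\mathcal G$ be a closed class. The randomized machines over $\mathcal G$ have a cutoff if and only if some permutation is routed by no graph in $\mathcal G$.*

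*Proof.* One direction is Theorem 2. For the other, suppose that every permutation is routed. Let $N\ge1$ and $k=N+1$. By deletion and contraction, $\mathcal G$ contains, for every permutation $\sigma$ of $[k]$, the matching on $[2k]$ with edges $\{s,k+\sigma(s)\}$.

On inputs of one fixed shape with $2k$ parameters, let a machine draw a uniformly random even permutation $\sigma$, and output *yes* if $d_s=d_{k+\sigma(s)}$ for all $s$. Let a second machine do the same with an odd permutation. In all other cases, both output *no*. The probabilities of *yes* differ by $\frac2{k!}\det A$, where $A_{s,t}$ is $1$ if $d_s=d_{k+t}$ and $0$ otherwise.

On $N$ values, $A$ has two equal rows, so the machines agree. If $d_1,\dots,d_k$ are distinct and $d_{k+s}=d_s$ for all $s$, then $A$ is the identity matrix, so they differ. Thus $N$ is not a cutoff. $\square$

**Theorem 4.** *For an arbitrary class $\mathcal G$, the following are equivalent.*

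*(i) The graphs $\widehat G$ with $G\in\mathcal G$ have bounded tree-width.*

*(ii) For every $m$, the randomized machines over $\mathcal G[m]$ have a cutoff.*

*(iii) The deterministic machines over $\mathcal G[2]$ have a cutoff.*

*Proof.* (i) implies (ii). Let $\widehat G$ have a tree decomposition of width at most $t$, and let $H$ be an $m$-register graph. For each position $i$ in a bag, add to the bag all $j<i$ that have an $H$-neighbor at least $i$. A position $j$ now occurs in those bags that originally met a certain interval starting at $j$. These bags form a subtree, because intervals are connected in $\widehat G$. Every edge of $H$ lies in a bag. So $\widehat G\cup H$ has a tree decomposition with bags of size at most $B=(t+1)(m+1)$.

Let $\ell=2B+1$, and define $\pi$ on $[\ell^2]$ by $\pi(p\ell+q+1)=q\ell+p+1$ for $0\le p,q<\ell$. Suppose $G\cup H$ routes $\pi$. Let $I_p$ be the interval from $i_{p\ell+1}$ to $i_{p\ell+\ell}$, and $J_q$ the interval from $j_{q\ell+1}$ to $j_{q\ell+\ell}$. These $2\ell$ intervals are disjoint, and for all $p,q$ one of the disjoint paths leads from $I_p$ to $J_q$.

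Let $X_p$ be the union of $I_p$, $J_p$, and the $\ell$ paths that start in $I_p$. The sets $X_p$ are connected in $\widehat G\cup H$ and intersect pairwise. By the Helly property of subtrees, some bag meets all of them. But each vertex lies in at most two of them, so $\ell\le2B$, a contradiction. Hence no graph in $\mathcal G[m]$ routes $\pi$, and Theorem 2 applies.

(ii) implies (iii), since deterministic machines are special randomized ones.

(iii) implies (i). Suppose the tree-width is unbounded, and let $N\ge1$. Put $L=\binom{N+1}2$ and $R=16L^2$. Let $s$ be a multiple of $R$ with $Ls/R\ge(N+1)\binom RL$. Every graph of sufficiently large tree-width has the $s\times s$ grid as a minor [23]. Take $G\in\mathcal G$ such that $\widehat G$ has this minor, and pick one representative position in each of its $s^2$ branch sets.

Divide $[n]$ into $R$ intervals with $s^2/R=(s/(4L))^2$ representatives each. Each interval has representatives from at least $s/(4L)$ rows of the grid, or from at least that many columns. By symmetry, assume the former for at least $R/2$ intervals. There are then at least $2Ls$ pairs of a row and an interval containing one of its representatives. So at least $Ls/R$ rows have representatives in at least $L$ intervals. By the choice of $s$, there are $N+1$ rows with representatives in the same $L$ intervals.

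Assign a different one of these intervals to each pair of these rows, and join representatives of the two rows inside it by a new edge. The new edges lie in disjoint intervals. Together with the edges $\{i,i+1\}$, they therefore form a $2$-register graph.

For each chosen row, the union of its branch sets is connected in $\widehat G$. Let the guard $g$ require equality along all edges of $\widehat G$ inside each of these unions, and inequality along the new edges. Then $g$ is satisfiable, but not with $N$ values. On one shape with $n$ parameters, let a machine make these tests and output *yes* exactly when $g$ holds. In all other cases it outputs *no*. This machine is over $\mathcal G[2]$. It agrees on $N$ values with the machine that always outputs *no*, and differs from it on $\mathcal D$. So $N$ is not a cutoff. $\square$

Thus the storage disciplines in Example 2 of Section 3 have cutoffs, whatever counters or other control are added. The networks in Example 3 have cutoffs as they stand. One queue together with two registers has none, even for deterministic machines.

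**Size of the domain.** For $\pi$ of length $k$, we have $c=2^{O(k)}$ and $C=2^{2^{O(k)}}$, and the number $b$ in Lemma 4 is polynomial in $C$. Our bound on $N(\pi)$ is thus triply exponential in $k$.

No polynomial bound is possible. If a permutation $\sigma$ of $[n]$ avoids $\pi$, then so does the partition with blocks $\{s,n+\sigma(s)\}$. Its function $T_P$ is the matrix by which $\sigma$ permutes the factors of $(\mathbb R^N)^{\otimes n}$. Theorem 1 therefore contains the following statement.

**Corollary 1.** *For $N\ge N(\pi)$ and every $n$, the permutations of $[n]$ that avoid $\pi$ act as linearly independent operators on $(\mathbb R^N)^{\otimes n}$.*

Any $N$ with this property bounds the number of these permutations by $N^{2n}$. Fox [20] gives permutations $\pi$ of length $k$ for which the $n$th root of this number tends to $2^{\Omega(k^{1/4})}$. For them, Theorem 1 requires $2^{\Omega(k^{1/4})}$ values.

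**Number of queries.** For a shape with $n$ parameters, the Learner asks $|\mathcal E|^n$ queries, whereas the number of equality patterns on $n$ positions is $2^{\Theta(n\log n)}$. With unrestricted control, exponentially many queries are necessary. A machine that compares only adjacent positions may output *yes* on any single one of their $2^{n-1}$ patterns of equalities.

## 7 Conclusions and Future Work

We have shown that a small data domain can determine a machine that stores arbitrarily many values. What matters is whether its comparisons can route all permutations. When registers are freely available, the condition becomes bounded tree-width.

The results say when experiments on a small domain lose no information. They do not give an efficient learner, and the procedure produces a formula for each shape rather than a finite symbolic machine. For randomized machines, observations concern one output parameter at a time, and some such restriction is needed. Two machines that output a random even, respectively odd, rearrangement of $N+1$ inputs make no tests at all, yet their output distributions agree on $N$ values and differ on $N+1$.

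Two problems remain open. The first is to close the gap between the exponential lower bound and the triply exponential upper bound on $N(\pi)$. The second is to find, for particular kinds of storage, a folding algorithm that turns a model learned on the small domain into a compact symbolic machine.
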